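# OPTIMALITY AND FAILURE OF POWER GREEDY DESIGNS IN $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power greedy method samples a Gaussian process where its predictive variance is largest. It coincides with the pivoted Cholesky decomposition and has the optimal order of convergence in the uniform norm. Surrogate posteriors and spectral norm errors depend on the $L_2$ norm instead, where the best $n$ points gain a further factor $\sqrt n$. We determine when greedy points share this gain. Among the Sobolev spaces defined by finitely many mixed derivatives, the weak greedy rule guarantees the optimal $L_2$ rate if and only if the space is an isotropic or anisotropic Sobolev space. Under zero boundary conditions the same dichotomy holds for the exact rule, which is therefore suboptimal for the Brownian sheet.

The loss can be essentially the whole factor $\sqrt n$. For dominating mixed smoothness $s\ge1$, the order guaranteed for all weak greedy sequences is exactly $s-\frac12$, although the optimal order is $s$. For power series kernels in infinitely many parameters, the exact rule can converge at most logarithmically while the best points achieve $n^{-1/2}$. The lower bounds carry over to the Hellinger error in Bayesian inverse problems.

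## 1. Introduction

Gaussian process surrogates for expensive forward models are often built one evaluation at a time. The *power greedy method* of De Marchi, Schaback and Wendland [2] places each new evaluation at a maximum of the predictive variance. Its *weak* form accepts any point where the predictive standard deviation is at least a fraction $\gamma$ of its maximum. Rieger [14] used the equivalence of this rule with the pivoted Cholesky decomposition [9] to study low-rank approximation and Bayesian inverse problems for finitely smooth kernels.

In the uniform norm the method is well understood. Santin and Haasdonk [15] derived convergence rates from the reduced basis theory of [3]. Neumayer, Pozharska and Ullrich [13] showed that greedy points match the decay of the Gelfand widths, logarithmic factors included, so that spaces of mixed smoothness are covered. Related entrywise bounds for pivoted factorizations are given in [7].

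The applications in [14] call for a different norm. By Stuart and Teckentrup [16], the Hellinger error of the surrogate posterior is controlled by the $L_2$ error of the surrogate. The spectral norm of the Cholesky residual is the square of the worst-case $L_2$ error. In $L_2$, the best points improve on the uniform rate by a factor $\sqrt n$, see [5]. The posterior estimates in [14, Theorems 5.5 and 5.7] fall short of this optimal rate. For isotropic Sobolev kernels the method is not at fault, since Wenzel, Santin and Haasdonk [18] proved that all weak greedy sequences have optimal fill distance and hence optimal $L_2$ rate. With many parameters, however, one prefers product kernels [8, 17], and for these the fill distance does not determine the error. We know of no earlier result that decides whether greedy points are then optimal.

We show that in general they are not. Theorem 3.2 classifies the kernels whose native space is defined by finitely many mixed derivatives: the weak rule guarantees the optimal $L_2$ rate precisely when the pure derivatives already control the mixed ones. For kernels with zero boundary values, the classification applies to the exact rule as well. Theorem 4.3 determines the size of the loss for products of Matérn kernels with equal smoothness. It rests on a new sampling inequality, which says that a family of diagonal lines controls the uniform norm even though a comparatively smooth function vanishes on all of them. Theorem 5.2 treats the exact rule for power series kernels. The tendency of maximum variance designs towards the boundary is familiar from practice [11]. We prove that it is persistent enough to change the order of convergence.

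Two ingredients have forerunners. Test functions with two frequencies give the lower bounds for rank-1 lattices in [1]. Paths of alternately horizontal and vertical steps are classical in the approximation by sums of univariate functions [4].

Section 2 fixes the setting, and Section 3 contains the classification. Section 4 treats dominating mixed smoothness and kernel matrices, and Section 5 treats many parameters. The inverse problem is the subject of Section 6. Section 7 states what remains open.

## 2. Power greedy designs and finitely smooth kernels

**2.1. Worst-case errors.** Let $\Omega$ be a compact metric space with a probability measure $\mu_0$. Let $\kappa$ be a continuous positive semidefinite kernel with infinite-dimensional reproducing kernel Hilbert space $\mathcal H$. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of its integral operator on $L_2=L_2(\mu_0)$.

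For a finite set $\Xi\subset\Omega$, let $\mathcal H_\Xi=\{f\in\mathcal H: f|_\Xi=0\}$. The reproducing kernel $\kappa_\Xi$ of this space is the predictive covariance, and also the Cholesky residual for the pivots $\Xi$, see [14, Section 2]. With suprema over the unit ball of $\mathcal H_\Xi$, we set

$$P_\Xi(x)=\kappa_\Xi(x,x)^{1/2}=\sup_f|f(x)|,\qquad \sigma(\Xi)=\max_\Omega P_\Xi,\qquad e(\Xi)=\sup_f\|f\|_{L_2}.\tag{1}$$

Then $e(\Xi)$ is the worst-case $L_2$ error of kernel interpolation on the unit ball of $\mathcal H$, and no other method using the same values does better. The benchmark is $g_n=\inf_{\#\Xi\le n}e(\Xi)$.

Let $0<\gamma\le1$. A sequence of sets $\Xi_n=\{\xi_1,\dots,\xi_n\}$ with $\Xi_0=\emptyset$ is *$\gamma$-greedy* if

$$P_{\Xi_n}(\xi_{n+1})\ge\gamma\,\sigma(\Xi_n)\quad\text{for all }n\ge0.\tag{2}$$

The case $\gamma=1$ is the *exact* rule. If $\#\Xi\le n$, then $\kappa-\kappa_\Xi$ has rank at most $n$, and so

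$$\lambda_{n+1}\le e(\Xi)^2\le\sigma(\Xi)^2,\qquad \sigma(\Xi)^2\ge\int P_\Xi^2\,d\mu_0\ge\sum_{k>n}\lambda_k.\tag{3}$$

We use two known results.

**Proposition 2.1.**

(a) [5, Theorem 1] *There is an absolute constant $c\in\mathbb N$ such that $g_{cn}^2\le n^{-1}\sum_{k>n}\lambda_k$ for all $n\ge1$.*

(b) [3, Corollary 3.3(ii)], see also [15]. *Let $r>0$. Suppose that for each $n\ge1$ all functions $\kappa(\cdot,x)$ lie within distance $Cn^{-r}$ of one $n$-dimensional subspace of $\mathcal H$. Then every $\gamma$-greedy sequence satisfies $\sigma(\Xi_n)\le C'n^{-r}$, with $C'$ independent of $n$.*

Constants hidden in $\lesssim$ and $\asymp$ may depend on the kernel, on $\gamma$ and on fixed exponents. Estimates containing $\log n$ are meant for $n\ge2$.

**2.2. Sobolev spaces with mixed derivatives.** Until the end of Section 4, $\Omega=[0,1]^d$ and $\mu_0$ is Lebesgue measure. For a finite set $\mathcal A\subset[0,\infty)^d$ define

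$$w(\omega)^2=\sum_{\alpha\in\mathcal A}\prod_{i=1}^d(1+\omega_i^2)^{\alpha_i}.$$

Let $W$ be the space of restrictions to $\Omega$ of functions $f$ on $\mathbb R^d$ with $w\hat f\in L_2(\mathbb R^d)$, with the quotient norm. For $t\in[0,\infty)^d$ write $|t|=\sum t_i$, and put

$$\rho(t)=\max_{\alpha\in\mathcal A}\alpha\cdot t,\qquad s=\min_{|t|=1}\rho(t),\qquad a_i=\max_{\alpha\in\mathcal A}\alpha_i,\qquad\theta=2-\frac1s .$$

We assume $s>\frac12$.

A kernel is *of type $\mathcal A$* if $\mathcal H$ is, up to an equivalent norm, a closed subspace of $W$ that contains $C_c^\infty((0,1)^d)$ and is stable under multiplication by smooth functions. It is *anchored* if $\kappa(x,x)=0$ whenever some $x_i=0$.

Isotropic Matérn kernels correspond to $\mathcal A=\{\tau e_1,\dots,\tau e_d\}$. Products of univariate Matérn kernels correspond to $\mathcal A=\{(s_1,\dots,s_d)\}$. For integers $s_i\ge1$, the integrated Brownian sheet

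$$\kappa(x,y)=\prod_{i=1}^d\int_0^1(x_i-t)_+^{s_i-1}(y_i-t)_+^{s_i-1}\,dt\tag{4}$$

is an anchored kernel of the latter type.

We say that $\mathcal A$ is *unmixed* if

$$\sum_{i=1}^d\frac{\alpha_i}{a_i}\le1\quad\text{for all }\alpha\in\mathcal A,\tag{5}$$

and *mixed* otherwise. In the unmixed case $\rho(t)=\max_i a_it_i$, $1/s=\sum_i1/a_i$ and $w(\omega)\asymp1+\sum_i|\omega_i|^{a_i}$. Thus $W$ is then an ordinary isotropic or anisotropic Sobolev space.

It is convenient to work with Fourier series. For $2\pi$-periodic $u$ let $\|u\|_w^2=\sum_{k\in\mathbb Z^d}w(k)^2|\hat u_k|^2$. Then $\|u|_\Omega\|_W\lesssim\|u\|_w$. Conversely, a reflection of high order in each variable, followed by a cutoff, gives a linear periodic extension $\mathcal E$ with

$$\|\mathcal Ef\|_w\lesssim\|f\|_W,\qquad\|\mathcal Ef\|_{L_2}\lesssim\|f\|_{L_2},\qquad\|\mathcal Ef\|_\infty\lesssim\|f\|_\infty.\tag{6}$$

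These bounds follow by tensorizing the univariate ones for each $\alpha\in\mathcal A$.

Fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $L>0$ let $S^i_L$ be the Fourier multiplier $\vartheta(k_i/L)$. It is a convolution, and $\|S_L^iu\|_\infty\lesssim\|u\|_\infty$ and $\|\partial_iS^i_Lu\|_\infty\lesssim L\|u\|_\infty$. Apply the Cauchy–Schwarz inequality to $u-S^i_Lu$. If $x$ and $x'$ differ only in the $i$-th coordinate, this gives

$$|u(x)-u(x')|\lesssim L|x-x'|\,\|u\|_\infty+T_i(L)^{1/2}\|u\|_w,\qquad T_i(L)=\sum_{|k_i|>L}w(k)^{-2}.\tag{7}$$

**2.3. Optimal rates.** On $[0,\infty)^d$ consider the nonnegative functions

$$\psi(t)=\frac{\rho(t)}s-|t|,\qquad\psi_i(t)=\psi(t)+\theta\,(\rho(t)-a_it_i).$$

Each is a maximum of finitely many linear forms. Their zero sets $\mathcal C$ and $\mathcal C_i\subset\mathcal C$ are therefore polyhedral cones. We put $b=\dim\mathcal C-1\ge0$. Counts of the following kind are standard in hyperbolic cross approximation [6].

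**Lemma 2.2.** *For large $R$ and $N$,*

$$\#\{k\in\mathbb Z^d:w(k)\le R\}\asymp R^{1/s}(\log R)^b,\qquad T_i(N)\lesssim N^{-\theta a_i}(\log N)^{\dim\mathcal C_i-1}.$$

*Proof.* Let $\Psi$ be one of $\psi,\psi_i$, and let $m$ be the dimension of its zero cone. By Hoffman's bound for linear inequalities [10], $\Psi(t)$ is comparable to the distance from $t$ to that cone. If $m\ge1$, the slice $|t|=l$ of the cone is the $l$-fold dilate of a fixed polytope of dimension $m-1$. Hence, for integers $l\ge1$ and for $r\ge0$,

$$\#\{t\in\mathbb N_0^d:|t|=l,\ \Psi(t)\le r\}\lesssim(1+r)^d\,l^{m-1}.\tag{8}$$

For a large fixed $r$ the count is also $\gtrsim l^{m-1}$. The upper bound (8) remains true for $m=0$, because the set is then empty unless $l\lesssim r$.

The block $\{k:2^{t_j}\le1+|k_j|<2^{t_j+1}\text{ for all }j\}$ has $\asymp2^{|t|}$ elements, and $w\asymp2^{\rho(t)}$ on it. The condition $\rho(t)\le L$ means $\psi(t)\le L/s-|t|$. Summing (8) and its converse over $l$ gives $\sum_{\rho(t)\le L}2^{|t|}\asymp2^{L/s}L^b$. This is the first claim.

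For the second claim put $L=a_i(\log_2N-1)$. Then

$$T_i(N)\lesssim\sum_{a_it_i\ge L}2^{-(2\rho(t)-|t|)},\qquad 2\rho(t)-|t|=\theta\rho(t)+\psi(t)=\theta a_it_i+\psi_i(t).$$

If an index in this sum satisfies $2\rho(t)-|t|\le\theta L+r$, then $\psi_i(t)\le r$, $|t|\ge L/a_i$ and $\bigl||t|-L/s\bigr|\lesssim r$. By (8) there are $\lesssim(1+r)^{2d+1}L^{\dim\mathcal C_i-1}$ such indices. Summation over $r\in\mathbb N$ with weights $2^{-\theta L-r}$ finishes the proof. □

**Lemma 2.3.** *For a kernel of type $\mathcal A$,*

$$g_n\asymp\sqrt{\lambda_n}\asymp n^{-s}(\log n)^{bs},\qquad\sum_{k>n}\lambda_k\asymp n\lambda_n\asymp g_n^\theta(\log n)^b.\tag{9}$$

*Every $\gamma$-greedy sequence satisfies $\sigma(\Xi_n)\lesssim n^{1/2-s+\epsilon}$ for each $\epsilon>0$. If $b=0$, this holds with $\epsilon=0$.*

*Proof.* Truncate the Fourier series of $\mathcal Ef$ to $\{k:w(k)\le R\}$. On the unit ball of $\mathcal H$ the $L_2$ error is $\lesssim R^{-1}$. By Lemma 2.2, the squared uniform error is

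$$\lesssim\sum_{w(k)>R}w(k)^{-2}\lesssim R^{-\theta}(\log R)^b.$$

The first estimate gives the upper bound for $\lambda_n$. The second bounds the squared distance of each $\kappa(\cdot,x)$ from the span of the representers of the retained coefficients. Proposition 2.1(b) then gives the assertion on $\sigma(\Xi_n)$.

For the lower bound choose a product cutoff $\chi\in C_c^\infty((0,1)^d)$ that equals $1$ on $[\frac14,\frac34]^d$. The functions $f=\chi\sum_{w(k)\le R}c_ke^{4\pi ik\cdot x}$ satisfy $\|f\|_{\mathcal H}\lesssim R\|c\|_{\ell_2}\lesssim R\|f\|_{L_2}$. The min–max principle gives the lower bound for $\lambda_n$. The rest of (9) follows from (3) and Proposition 2.1(a). □

## 3. Classification of the kernels

We first turn a uniform bound into an $L_2$ bound without using the geometry of the points. The argument uses only that multiplying a function by a window preserves its zeros.

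**Lemma 3.1.** *Let $\kappa$ be of type $\mathcal A$. There is $c>0$ with the following property. Let $B=-B\subset\mathbb Z^d$ be finite and nonempty, and let $M_0,M_1>0$ satisfy*

$$w(k+l)\le M_0+M_1w(k)\quad\text{for all }k\in\mathbb Z^d,\ l\in B.$$

*If $\sigma(\Xi)^2M_0^2\le c\,\#B$, then $e(\Xi)\le M_1/M_0$.*

*Proof.* Let $f\in\mathcal H_\Xi$, $u=\mathcal Ef$ and $\phi(x)=(\#B)^{-1}\sum_{l\in B}e^{il\cdot x}$. For $x\in\Omega$, the function $f\phi(\cdot-x)$ lies in $\mathcal H_\Xi$ and has the value $f(x)$ at $x$. Hence

$$|f(x)|^2\lesssim\sigma(\Xi)^2\|u\,\phi(\cdot-x)\|_w^2.$$

Integrate the left side over $\Omega$ and the right side over a full period. Parseval's identity and (6) yield

$$\|f\|_{L_2}^2\lesssim\frac{\sigma(\Xi)^2}{(\#B)^2}\sum_k\sum_{l\in B}w(k+l)^2|\hat u_k|^2\lesssim\frac{\sigma(\Xi)^2}{\#B}\Bigl(M_0^2\|f\|_{L_2}^2+M_1^2\|f\|_{\mathcal H}^2\Bigr).$$

For small $c$ this implies $\|f\|_{L_2}^2\le\frac12\|f\|_{L_2}^2+\frac12(M_1/M_0)^2\|f\|_{\mathcal H}^2$. □

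**Theorem 3.2.** *Let $\kappa$ be of type $\mathcal A$.*

(a) *If $\mathcal A$ is unmixed, then every $\gamma$-greedy sequence with $0<\gamma\le1$ satisfies $e(\Xi_n)\asymp g_n\asymp n^{-s}$.*

(b) *If $\mathcal A$ is mixed, then for every $\gamma<1$ there is a $\gamma$-greedy sequence with*

$$e(\Xi_n)\gtrsim(\log n)^{\frac s{2s-1}}\,g_n.\tag{10}$$

(c) *If $\mathcal A$ is mixed and $\kappa$ is anchored, then (10) holds for every $\gamma$-greedy sequence with $0<\gamma\le1$, in particular for the exact rule.*

*Proof.* (a) Here $\mathcal C$ is the ray through $(1/a_1,\dots,1/a_d)$. So $b=0$, and Lemma 2.3 gives $\sigma(\Xi_n)^2\lesssim n^{1-2s}=n^{-s\theta}$. For $R\ge1$ take $B=\{l:|l_i|\le R^{1/a_i}\text{ for all }i\}$. Then $\#B\ge R^{1/s}$, and Lemma 3.1 applies with $M_0=CR$ and $M_1=C$. Its hypothesis holds for $R=c'n^s$ with small $c'$. Thus $e(\Xi_n)\lesssim n^{-s}$.

(b), (c) We claim that $\mathcal C_i\ne\mathcal C$ for some $i$. Otherwise, a point $t\in\mathcal C$ with $\rho(t)=1$ has $t_i=1/a_i$ for all $i$, and then $\rho(t)=1$ implies (5). Fix such an $i$. Since $\mathcal C_i=\mathcal C\cap\{s|t|=a_it_i\}$, we have $\dim\mathcal C_i\le b$.

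Let $0<\eta\le\frac12$. For $n\ge0$ let $N_n$ be the least positive integer with

$$T_i(N_n)\le\eta^2\sum_{k>n}\lambda_k,\tag{11}$$

and put $h_n=\eta/N_n$. This sequence is nonincreasing. Suppose that $\#\Xi\le n$ and that $x,x'\in\Omega$ differ only in the $i$-th coordinate, by at most $h_n$. Apply (7) with $L=N_n$ to $\mathcal Ef$, for $f$ in the unit ball of $\mathcal H_\Xi$. By (1), (3) and (6),

$$|P_\Xi(x)-P_\Xi(x')|\le C\eta\,\sigma(\Xi),\tag{12}$$

where $C$ does not depend on $\eta$.

For (b) choose $C\eta\le1-\gamma$. Given $\Xi_n$, take a maximizer $x$ of $P_{\Xi_n}$ and replace $x_i$ by $\max(x_i,h_n)$. By (12), the resulting point $\xi_{n+1}$ satisfies (2).

For (c) choose $C\eta<\gamma$. Since $P_{\Xi_n}$ vanishes on $\{x_i=0\}$, (12) shows that no point with $x_i\le h_n$ satisfies (2).

In both cases $\Xi_n\subset\{x_i\ge h_n\}$. For a fixed nonzero $\chi\in C_c^\infty(0,1)$, the function

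$$f(x)=\chi(x_i/h_n)\prod_{j\ne i}\chi(x_j)\tag{13}$$

therefore lies in $\mathcal H_{\Xi_n}$. It satisfies $\|f\|_{L_2}\asymp h_n^{1/2}$ and $\|f\|_{\mathcal H}\lesssim h_n^{1/2-a_i}$, so

$$e(\Xi_n)\gtrsim N_n^{-a_i}.\tag{14}$$

Finally let $N^{a_i}=Mg_n^{-1}(\log n)^{-1/\theta}$. For large $n$, Lemma 2.2 gives $T_i(N)\lesssim M^{-\theta}g_n^\theta(\log n)^b$. If the constant $M$ is large, (9) and (11) imply $N_n\le\lceil N\rceil$. As $1/\theta=s/(2s-1)$, (14) yields (10). □

For product kernels the same proof gives more.

**Corollary 3.3.** *Let $d\ge2$ and $\mathcal A=\{(s_1,\dots,s_d)\}$, and put $\bar s=\max_i s_i$. Then parts (b) and (c) of Theorem 3.2 hold with (10) replaced by*

$$e(\Xi_n)\gtrsim(n\lambda_n)^{\bar s/(2\bar s-1)}.$$

*Proof.* The derivation of (14) works for any $i$. Choose $i$ with $s_i=\bar s$ and use $T_i(N)\asymp N^{1-2\bar s}$ in (11). □

For the Brownian sheet $\prod_i\min(x_i,y_i)$, every run of the exact rule thus has

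$$e(\Xi_n)\gtrsim n^{-1}(\log n)^{2(d-1)},\qquad\text{whereas}\quad g_n\asymp n^{-1}(\log n)^{d-1}.$$

If the $s_i$ are not all equal, the loss is a power of $n$. For the kernel (4) with $(s_1,s_2)=(1,r)$ and $r\ge2$, the exact rule has $e(\Xi_n)\gtrsim n^{-r/(2r-1)}$, whereas $g_n\asymp n^{-1}$.

## 4. The exact order for dominating mixed smoothness

In this section $d\ge2$, $\mathcal A=\{(s,\dots,s)\}$ and $\nu=s-\frac12$. The empty strip of Section 3 costs only logarithms here. A much larger loss occurs if all points lie on the diagonals

$$Z_N=\{x\in\Omega:N(x_1-x_2)\in\mathbb Z\},$$

on which $\cos(2\pi Nx_1)-\cos(2\pi Nx_2)$ vanishes. We show that weak greedy points can stay on $Z_N$ for far more than $N$ steps.

**4.1. A sampling inequality on diagonals.** Let $N\in\mathbb N$, $h=1/N$ and $I_\ell=[(\ell-1)h,\ell h]$ for $1\le\ell\le N$. The first lemma assigns to each column $I_\ell\times[0,1]$ its share of the norm.

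**Lemma 4.1.** *Let $d=2$, $\eta>0$ and $f\in W$. There are numbers $\zeta_\ell\ge0$ with $\sum_\ell\zeta_\ell^2\le C_\eta^2\|f\|_W^2$ such that, for $x,x'\in I_\ell$ and $y,y'\in[0,1]$,*

$$|f(x,y)-f(x',y)|\le\eta\|f\|_\infty+h^\nu\zeta_\ell,\tag{15}$$

$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\eta\|f\|_\infty+(h|y-y'|)^\nu\zeta_\ell.\tag{16}$$

*The constant $C_\eta$ depends only on $\eta$ and $s$.*

*Proof.* Let $u=\mathcal Ef$, $0<\delta<1$ and $v=u-S^1_{\delta N}u$. Regard $v$ as a function of $x$ with values in the periodic Sobolev space $H^s$ in the variable $y$.

A trigonometric polynomial $p$ of degree at most $L$ with values in a Hilbert space satisfies

$$\sum_\ell\max_{I_\ell}\|p\|^2\le\sum_\ell\int_{I_\ell}\bigl(N\|p\|^2+2\|p\|\,\|p'\|\bigr)\le(N+2L)\int_0^{2\pi}\|p\|^2.$$

Apply this to the part of $v$ with $2^j\delta N<|k_1|\le2^{j+1}\delta N$, whose $L_2(H^s)$ norm is $\lesssim(2^j\delta N)^{-s}\|u\|_w$. Summing the square roots over $j\ge0$ gives

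$$\Bigl(\sum_\ell z_\ell^2\Bigr)^{1/2}\le C_\delta h^\nu\|f\|_W,\qquad z_\ell=\max_{x\in I_\ell}\|v(x,\cdot)\|_{H^s}.$$

The part $S^1_{\delta N}u$ contributes at most $C\delta\|f\|_\infty$ to the left sides of (15) and (16). For $x\in I_\ell$ we have $|v(x,y)|\le Cz_\ell$. Moreover $\|v\|_\infty\le C\|f\|_\infty$, so the univariate case of (7) with $L=\delta/|y-y'|$ gives

$$|v(x,y)-v(x,y')|\le C\delta\|f\|_\infty+C_\delta|y-y'|^\nu z_\ell.$$

Choose $\delta$ small, and let $\zeta_\ell$ be a large multiple of $h^{-\nu}z_\ell$. □

For $J\in\mathbb N$ define

$$q=\frac1{2s-1},\qquad Q_J=q+q^2+\dots+q^J,\qquad\omega_J=\frac{1+Q_J}{1+2Q_J}.$$

**Theorem 4.2.** *Let $J\in\mathbb N$ and $0<\gamma<1/(2J+1)$. There is a constant $C$ such that, for all $N\in\mathbb N$ and $f\in W$,*

$$\gamma\,\|f\|_\infty\le\max_{Z_N}|f|+C\,N^{-\nu/\omega_J}\|f\|_W.\tag{17}$$

*Proof.* Since $s>\frac12$, fixing $x_3,\dots,x_d$ maps $W$ into the bivariate space with uniformly bounded norm. So we may assume $d=2$.

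Put $\eta=1/(2J+1)-\gamma$ and normalize $C_\eta\|f\|_W=1$. Lemma 4.1 assigns a weight to each column. With the variables exchanged, it also assigns a weight to each row. The squared column weights sum to at most one, and so do the squared row weights.

Let $D=N^{1/(1+Q_J)}$, $m_0=1$ and $m_j=Dm_{j-1}^q$ for $1\le j\le J$. Then $m_j=D^{1+q+\dots+q^{j-1}}\in[1,N]$ and $m_J^q=N/D$. Since $q\nu=\frac12$, the number $\tau=(h^2D)^\nu=N^{-\nu/\omega_J}$ satisfies

$$(h^2m_j)^\nu m_{j-1}^{-1/2}=\tau,\qquad h^\nu m_J^{-1/2}=\tau,\qquad h^{2\nu}\le\tau.\tag{18}$$

Write $z=\max_{Z_N}|f|$ and $\Delta=\eta\|f\|_\infty+\tau$. For a cell $c=I_\ell\times I_{\ell'}$, let $\operatorname{osc}_1(c)$ be the largest difference of two values of $f$ on a horizontal segment in $c$. Define $\operatorname{osc}_2(c)$ in the same way with vertical segments.

*Step 1: the two oscillations of a cell nearly agree.* The set $Z_N$ contains a diagonal of $c$, so it meets every horizontal and every vertical segment across $c$. In particular,

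$$\max_c|f|\le z+\operatorname{osc}_2(c).\tag{19}$$

Given $(x,y),(x,y')\in c$, choose $(\bar x,y),(\bar x',y')\in c\cap Z_N$. By (16) and (18),

$$|f(x,y)-f(x,y')|\le|f(\bar x,y)-f(\bar x,y')|+\Delta\le2z+|f(\bar x',y')-f(\bar x,y')|+\Delta.$$

Together with the symmetric estimate, this gives

$$|\operatorname{osc}_1(c)-\operatorname{osc}_2(c)|\le2z+\Delta.\tag{20}$$

*Step 2: moving along a row or column.* Suppose that the row of $c$ has weight at most $m_{j-1}^{-1/2}$. Take $\lceil m_j\rceil$ consecutive columns, including that of $c$. One of them has weight at most $m_j^{-1/2}$. Let $c'$ be the cell in that column and in the row of $c$.

Then $c'$ is a horizontal translate of $c$ by at most $m_jh$. The row version of (16), together with (18), gives $\operatorname{osc}_2(c)\le\operatorname{osc}_2(c')+\Delta$. By (20),

$$\operatorname{osc}_2(c)\le\operatorname{osc}_1(c')+2z+2\Delta.\tag{21}$$

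The same holds with rows and columns, and the indices $1$ and $2$, exchanged.

*Step 3: iteration.* Start from any cell $c_0$. Its row has weight at most $1=m_0^{-1/2}$. Apply Step 2 for $j=1,\dots,J$, alternately along rows and columns. The last step reaches a column or row of weight at most $m_J^{-1/2}$. By (15) and (18), the oscillation across it is at most $\Delta$. Hence $\operatorname{osc}_2(c_0)\le J(2z+2\Delta)+\Delta$, and (19) gives

$$\|f\|_\infty\le(2J+1)\bigl(z+\eta\|f\|_\infty+\tau\bigr).$$

By the choice of $\eta$, this is $\gamma\|f\|_\infty\le z+\tau$. □

**4.2. Error estimates for greedy points.** We can now determine the order of convergence that the weak rule guarantees.

**Theorem 4.3.** *Let $d\ge2$, and let $\kappa$ be of type $\{(s,\dots,s)\}$ with $s>\frac12$.*

(a) *Every $\gamma$-greedy sequence satisfies $e(\Xi_n)\lesssim n^{-\max(s-1/2,\,s/d)+\epsilon}$ for each $\epsilon>0$.*

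(b) *If $\gamma<1/(2J+1)$, there is a $\gamma$-greedy sequence with $e(\Xi_n)\gtrsim n^{-s\omega_J}$ for all $n\ge1$. Here*

$$s\omega_1=s-\frac12+\frac1{4s+2},\qquad\lim_{J\to\infty}s\omega_J=\max\Bigl(s-\frac12,\frac s2\Bigr).$$

*Consequently, the supremum of all $r$ such that $e(\Xi_n)=O(n^{-r})$ for every weak greedy sequence equals $s-\frac12$ if $s\ge1$. It equals $s/2$ if $s\le1$ and $d=2$.*

*Proof.* (a) The exponent $s-\frac12$ follows from (3) and Lemma 2.3. For the other exponent use Lemma 3.1 with $B=\{l:|l_i|\le M\text{ for all }i\}$ and $M\ge1$. For $l\in B$ we have

$$w(k+l)\lesssim\prod_i\bigl((1+k_i^2)^{s/2}+M^s\bigr)\lesssim M^{ds}+M^{(d-1)s}w(k).$$

Hence $e(\Xi_n)\lesssim M^{-s}$ whenever $\sigma(\Xi_n)^2M^{d(2s-1)}$ is small enough. By Lemma 2.3, this allows $M=n^{1/d-\epsilon/s}$ for small $\epsilon$ and large $n$.

(b) Choose $\gamma<\gamma'<1/(2J+1)$. Applying (17) on the unit ball of $\mathcal H_\Xi$ gives

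$$\gamma'\sigma(\Xi)\le\max_{Z_N}P_\Xi+CN^{-\nu/\omega_J}.$$

If $\#\Xi\le n$, then $\sigma(\Xi)\gtrsim(n+1)^{-\nu}$ by (3) and (9). Let $N_n$ be the least power of two above $M(n+1)^{\omega_J}$. For a large constant $M$ we obtain

$$\max_{Z_{N_n}}P_\Xi\ge\gamma\,\sigma(\Xi)\quad\text{whenever }\#\Xi\le n.\tag{22}$$

Let $\xi_{n+1}$ maximize $P_{\Xi_n}$ on $Z_{N_n}$. This sequence is $\gamma$-greedy. Since $Z_N\subset Z_{2N}$, we have $\Xi_n\subset Z_{N_n}$. For a fixed nonzero $\chi\in C_c^\infty((0,1)^d)$, the function

$$f(x)=\chi(x)\bigl(\cos(2\pi N_nx_1)-\cos(2\pi N_nx_2)\bigr)\tag{23}$$

therefore lies in $\mathcal H_{\Xi_n}$. Each summand oscillates in one variable only, so $\|f\|_{\mathcal H}\lesssim N_n^s$. As $\|f\|_{L_2}\gtrsim1$, we get $e(\Xi_n)\gtrsim N_n^{-s}\asymp n^{-s\omega_J}$.

Finally, $Q_J\to1/(2s-2)$ for $s>1$, and $Q_J\to\infty$ for $s\le1$. This gives the stated limit. □

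The case $s\ge1$ includes all products of univariate Matérn kernels with a common parameter $\nu\ge\frac12$. For these, the weak rule guarantees no better order in $L_2$ than in the uniform norm.

**4.3. Low-rank approximation of kernel matrices.** The same loss occurs under exact complete pivoting after a bounded diagonal scaling, such as quadrature weights produce. Let $\Upsilon=\{0,\frac1M,\dots,1\}^d$ and $N_\infty=\#\Upsilon$, and let $\boldsymbol K$ be the kernel matrix on $\Upsilon$.

**Corollary 4.4.** *Let $\kappa$ be as in Theorem 4.3 and let $J\in\mathbb N$. For every $n\ge1$ there are arbitrarily large $M$ and diagonal matrices $\boldsymbol D$ with entries in $\{1,2J+2\}$ with the following property. The approximation $\boldsymbol A_n$ obtained by $n$ Cholesky steps with complete pivoting on $\boldsymbol A=\boldsymbol{DKD}$ satisfies*

$$\|\boldsymbol A-\boldsymbol A_n\|_F\ge\|\boldsymbol A-\boldsymbol A_n\|_2\gtrsim N_\infty\,n^{-2s\omega_J}.$$

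*The best approximation of rank $n$ has spectral error $\lesssim N_\infty\lambda_n$ and Frobenius error $\lesssim N_\infty\sqrt n\,\lambda_n$.*

*Proof.* Take $1/(2J+2)<\gamma<1/(2J+1)$ and $Z=Z_{N_n}$ as in (22). Let $M$ be a multiple of $N_n$, and let $\boldsymbol D$ have the entry $2J+2$ exactly on $Z\cap\Upsilon$.

The residual after the pivots $\Xi$ is $\boldsymbol D\boldsymbol K_\Xi\boldsymbol D$, where $\boldsymbol K_\Xi$ is the matrix of $\kappa_\Xi$. The functions $P_\Xi$ are equicontinuous by (1), and $Z\cap\Upsilon$ becomes dense in $Z$. For large $M$, (22) therefore gives $(2J+2)\max_{Z\cap\Upsilon}P_\Xi>\sigma(\Xi)$ whenever $\#\Xi\le n$. So all $n$ pivots lie in $Z$.

Let $\boldsymbol f$ be the vector of values of (23), normalized in $\mathcal H$. Then $\boldsymbol K_\Xi\succeq\boldsymbol f\boldsymbol f^\top$. The residual thus has spectral norm at least $\|\boldsymbol f\|_2^2$, which is $\gtrsim N_\infty N_n^{-2s}$ for large $M$.

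The matrix $\boldsymbol K/N_\infty$ represents a piecewise constant kernel that converges uniformly to $\kappa$. Its eigenvalues therefore converge to $(\lambda_k)$ in $\ell_2$. With $\|\boldsymbol D\|_2\le2J+2$ and (9), this gives the last assertion. □

For $s\ge1$ and large $J$, complete pivoting thus loses a factor $n^{1-\epsilon}$ in the spectral norm and $n^{1/2-\epsilon}$ in the Frobenius norm.

## 5. The exact rule for many parameters

We now take $\Omega=[-1,1]^K$ with $K\in\mathbb N\cup\{\infty\}$ and the uniform product measure. Holomorphic parameter dependence, as in diffusion problems with affine coefficients, leads to products of power series kernels, compare [8]. Let

$$\varphi(t)=\sum_{m\ge0}\varphi_mt^m,\qquad\varphi_0=\varphi_1=1,\quad0<\varphi_m\le1,$$

for instance $\varphi(t)=e^t$ or $\varphi(t)=(1-t)^{-1}$. For weights $\beta_1\ge\beta_2\ge\dots>0$ with $\sum_j\beta_j\le\frac12$, define

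$$\kappa(x,y)=\prod_j\varphi(\beta_jx_jy_j).\tag{24}$$

Here $1\le\kappa(x,x)\le2$, so the variance does not degenerate as it does for anchored kernels. The monomials $x^{\boldsymbol m}$ are orthogonal in $\mathcal H$, with squared norms $1/c_{\boldsymbol m}$, where $c_{\boldsymbol m}=\prod_j\varphi_{m_j}\beta_j^{m_j}$. Proposition 2.1(a) gives $g_n\le Cn^{-1/2}$ with an absolute constant.

The key fact is that the predictive variance is convex in a coordinate with small weight, as long as that coordinate has been sampled only at its endpoints.

**Lemma 5.1.** *There is an absolute constant $C_0$ with the following property. If all points of $\Xi$ have $j$-th coordinate $\pm1$, then*

$$\partial_j^2P_\Xi^2\ge\beta_j\,\bigl(P_\Xi^2-C_0\beta_j\bigr)\quad\text{on }\Omega.$$

*Proof.* Write $\beta=\beta_j$ and $x=(t,y)$ with $t=x_j$, and let $\kappa'$ be the product of the other factors in (24). Let $U(t)$ and $V(t)$ be the even and odd parts of $\varphi(\beta t)$. Then $u=U(1)$ and $v=V(1)$ satisfy $\beta\le v<1\le u\le1+2\beta^2$.

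Let $(t_i,y_i)$ be the points of $\Xi$. For fixed $y$ put

$$\boldsymbol A=(\kappa'(y_i,y_l))_{i,l},\qquad\boldsymbol S=\operatorname{diag}(t_i),\qquad\boldsymbol b=(\kappa'(y,y_i))_i,\qquad k=\kappa'(y,y)\le2.$$

The kernel matrix of $\Xi$ is $\boldsymbol G=u\boldsymbol A+v\boldsymbol{SAS}$. It is invertible because $\mathcal H$ contains all polynomials. The vector $(\kappa(x,\xi_i))_i$ equals $U(t)\boldsymbol b+V(t)\boldsymbol{Sb}$. Hence $\Pi(t)=P_\Xi^2(t,y)$ is given by

$$\Pi(t)=\varphi(\beta t^2)\,k-U(t)^2p_0-2U(t)V(t)\,p_1-V(t)^2p_2,\tag{25}$$

where

$$p_0=\boldsymbol b^\top\boldsymbol G^{-1}\boldsymbol b,\qquad p_1=\boldsymbol b^\top\boldsymbol G^{-1}\boldsymbol{Sb},\qquad p_2=\boldsymbol b^\top\boldsymbol S\boldsymbol G^{-1}\boldsymbol{Sb}.$$

For empty $\Xi$ these three numbers are zero.

From $\boldsymbol G\succeq\boldsymbol A$ we get $p_0\le\sup_{\boldsymbol c}(2\boldsymbol c^\top\boldsymbol b-\boldsymbol c^\top\boldsymbol A\boldsymbol c)\le k$. Since $\boldsymbol S^2$ is the identity and $v\le u$,

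$$\boldsymbol{SGS}=v\boldsymbol A+u\boldsymbol{SAS}\succeq\frac vu\,\boldsymbol G.$$

Inverting this inequality and using Cauchy–Schwarz, we find

$$p_2\le\frac uv\,p_0\le\frac{1+2\beta^2}\beta\,p_0,\qquad|p_1|\le\sqrt{p_0p_2}\le C\beta^{-1/2}.$$

On $[-1,1]$ the power series give

$$\frac{d^2}{dt^2}\varphi(\beta t^2)\ge2\beta,\qquad|(U^2)''|\le C\beta^2,\qquad|(UV)''|\le C\beta^3,\qquad(V^2)''\le2\beta^2+C\beta^4.$$

Inserting these bounds in (25) yields $\Pi''(t)\ge2\beta(k-p_0)-C\beta^2$.

On the other hand, $\Pi\ge0$, $U\ge1$, and $UV$ is odd. Therefore

$$\Pi(t)\le\Pi(t)+\Pi(-t)\le2(k-p_0)+C\beta.$$

The last two estimates prove the lemma. □

**Theorem 5.2.** *Let $\Xi_n$ be produced by the exact rule for the kernel (24).*

(a) *If $K=\infty$ and $\inf_j\beta_{j+1}/\beta_j>0$, then*

$$e(\Xi_n)\gtrsim\sum_{j>n}\beta_j.$$

*For $\beta_j\asymp j^{-1}\log^{-2}(j+1)$ this gives $e(\Xi_n)\gtrsim1/\log n$, although $g_n\lesssim n^{-1/2}$. For $\beta_j\asymp j^{-2s}$ with $\frac12<s<1$ it gives $e(\Xi_n)\gtrsim n^{-(2s-1)}$, although $g_n\lesssim n^{-s+\epsilon}$ for each $\epsilon>0$.*

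(b) *Let $p\in\mathbb N$, $K<\infty$ and $\beta_j=1/(2K)$. If $K$ is large enough in terms of $p$, then the first $n=K^p$ points are all vertices of the cube, and $e(\Xi_n)\ge c\,n^{-1/p}$ with $c>0$ depending only on $\varphi$.*

*Proof.* Suppose that $C_0\beta_j<\sigma(\Xi_n)^2$. We show by induction that $\xi_1,\dots,\xi_n$ have $j$-th coordinate $\pm1$. Assume this for $\Xi_m$ with $m<n$. We have $P_{\Xi_m}^2(\xi_{m+1})=\sigma(\Xi_m)^2\ge\sigma(\Xi_n)^2>C_0\beta_j$. Lemma 5.1 gives $\partial_j^2P^2_{\Xi_m}(\xi_{m+1})>0$. At a maximizer this is possible only if the $j$-th coordinate is $\pm1$.

It follows that

$$f(x)=1-x_j^2\tag{26}$$

lies in $\mathcal H_{\Xi_n}$. Since $\|f\|_{L_2}^2=\frac8{15}$ and $\|f\|^2_{\mathcal H}=1+(\varphi_2\beta_j^2)^{-1}$, we have shown that

$$C_0\beta_j<\sigma(\Xi_n)^2\quad\Longrightarrow\quad e(\Xi_n)\ge c\,\beta_j.\tag{27}$$

To bound $\sigma(\Xi_n)$ from below, apply (3) with the uniform measure on the vertices. For this measure the multilinear monomials are orthonormal.

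(a) The kernel dominates its linear part $\sum_j\beta_jx_jy_j$, whose eigenvalues are the $\beta_j$. So $\sigma(\Xi_n)^2\ge B_n:=\sum_{j>n}\beta_j$. The least $j$ with $C_0\beta_j<B_n$ satisfies $\beta_j\gtrsim B_n$, and (27) gives the lower bound.

Now let $\beta_j\asymp j^{-2s}$ and $1/(2s)<r<1$. Then $\sum_{\boldsymbol m}c_{\boldsymbol m}^r\le\prod_j(1-\beta_j^r)^{-1}<\infty$. Removing the $n$ largest coefficients from $\kappa=\sum c_{\boldsymbol m}x^{\boldsymbol m}y^{\boldsymbol m}$ therefore leaves a kernel of trace $\lesssim n^{1-1/r}$. Hence $\sum_{k>n}\lambda_k\lesssim n^{1-1/r}$, and Proposition 2.1(a) gives $g_n\lesssim n^{-1/(2r)}$.

(b) The multilinear monomials of degree $p+1$ give

$$\sigma(\Xi_n)^2\ge\Bigl(\tbinom K{p+1}-K^p\Bigr)(2K)^{-p-1}.$$

The right side has a positive limit as $K\to\infty$. For large $K$, the induction above and (27) therefore apply to every $j$. □

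Part (b) shows that the exact rule has no algebraic $L_2$ rate that is uniform in the number of parameters.

## 6. Error analysis for the inverse problem

Let $\mu_0$ be the prior. Consider a scalar observation operator $\mathcal G$ in the unit ball of $\mathcal H$, standard Gaussian noise and a fixed datum $y\ne0$. The posterior is given by

$$\frac{d\mu_{\mathcal G}}{d\mu_0}\propto\exp\bigl(-\tfrac12(y-\mathcal G)^2\bigr).$$

The smallest Hellinger error that a design permits is

$$\operatorname{err}(\Xi)=\inf_{\hat\mu}\ \sup_{\|\mathcal G\|_{\mathcal H}\le1}\operatorname{dist}_{\rm hell}\bigl(\mu_{\mathcal G},\hat\mu(\mathcal G|_\Xi)\bigr),$$

where $\hat\mu$ ranges over all maps from the sampled values to probability measures.

**Theorem 6.1.** *For every finite $\Xi$ we have $\operatorname{err}(\Xi)\lesssim e(\Xi)$. All lower bounds for $e(\Xi_n)$ in Theorem 3.2(b),(c), Corollary 3.3, Theorem 4.3(b) and Theorem 5.2 also hold for $\operatorname{err}(\Xi_n)$, with constants that may depend on $y$.*

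*Proof.* The unit ball of $\mathcal H$ is uniformly bounded, so all posterior densities lie between two positive constants. Hence, for $f,g$ in the unit ball,

$$\operatorname{dist}_{\rm hell}(\mu_f,\mu_g)\asymp\Bigl\|\log\frac{d\mu_f}{d\mu_g}\Bigr\|_{L_2}\lesssim\|f-g\|_{L_2}.$$

The kernel interpolant of $\mathcal G$ lies in the unit ball, and using its posterior gives the upper bound, as in [16].

Conversely, let $f\in\mathcal H_\Xi$ have norm one. The operators $f$ and $-f$ produce the same samples, and $\log(d\mu_f/d\mu_{-f})=2yf+\text{const}$. By the triangle inequality,

$$\operatorname{err}(\Xi)\ge\tfrac12\operatorname{dist}_{\rm hell}(\mu_f,\mu_{-f})\gtrsim\min_{c\in\mathbb R}\|f-c\|_{L_2}.$$

For each of our test functions this minimum is comparable to $\|f\|_{L_2}$. The function (13) vanishes on at least half of $\Omega$. The function (23) is nonconstant, and its mean tends to zero as $N_n\to\infty$. The function (26) has variance $\frac4{45}$. □

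The loss is thus a property of the design. It occurs even without model error, and no regularization or other processing of the samples removes it. These are worst-case statements over the native space and do not concern one particular differential equation.

## 7. Conclusion

Among the kernels of type $\mathcal A$, the weak power greedy rule guarantees the optimal $L_2$ rate exactly for isotropic and anisotropic Sobolev spaces. For product kernels it can lose essentially the full factor $\sqrt n$ that separates the uniform rate from the optimal one. For integrated Brownian sheets and power series kernels, so can the exact rule. The loss passes to surrogate posteriors. An optimal $L_2$ guarantee for such kernels therefore needs another selection principle, such as the constructions surveyed in [12].

Three cases are not settled here. We do not know the $L_2$ rate of the unweighted exact rule for translation-invariant product kernels. For equal smoothness and $\frac13\le\gamma<1$ we prove only a logarithmic loss. For $d\ge3$ and $\frac12<s<1$, the two bounds in Theorem 4.3 do not meet.
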